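# A Short Proof of Exponential Convergence for Search with a Scale-Free Comparison Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparison-based search, a user steers towards a hidden target by repeatedly saying which of two points is nearer to it. Chumbalov, Klein, Maystre and Grossglauser showed that a search that zooms in and backtracks converges exponentially fast when the answers follow the scale-free $\gamma$-CKL model. We give a short, self-contained proof of their theorem. One potential function replaces their coupling, stationary distribution and stopping times. We also build the required decision criterion from a single identity for squared distances. It uses $10d$ distinct queries per stage in dimension $d$, in place of more than $(12\sqrt d)^d$ hypothesis tests.

## 1 Introduction

A person who cannot describe a picture can often still tell which of two others resembles it more. Interactive search turns such judgments into a retrieval method. Items are points in a feature space, the system shows two of them at a time, and the user picks the one that seems closer to the target. The answers are noisy, and the speed of the search depends on how the noise behaves as the candidates approach the target.

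Chumbalov et al. [2] study an oracle whose noise depends only on the ratio of the two distances. Their algorithm holds a cube as its belief region. In each stage it either zooms into a smaller cube or backtracks to a larger one. Their main theorem says that a fixed ancestor of the current cube contains the target with high probability, and that the expected depth of this ancestor grows linearly.

Their proof couples the search to a reflected random walk and computes the stationary distribution of that walk. It derives return times from this distribution, and then splits the search into excursions away from the target. A second argument shows that a constant number of queries per stage is enough. It uses a fine grid, a region of uncertainty around each cell, and an optimization carried out by computer algebra.

In this paper, we shorten both arguments. For the first, we subtract from the depth a multiple of the number of backtracks needed to recapture the target. This potential increases in expectation in *every* stage, so excursions need no analysis. For the second, we observe that each face of a smaller cube bisects a pair of points on a coordinate axis. Comparing those two points reveals on which side of the face the target lies. The only outside result we use is Hoeffding's inequality.

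**Related work.** The CKL model is due to Tamuz et al. [7], and search under a probit oracle is studied in [3]. The choice rule considered here also appears in Lim and Auer [6]. They find one of $M$ items in $O((14d)^d\log M)$ expected queries, using only items as query points. We allow arbitrary query points, so our bounds are not comparable to theirs.

The closest work is [2], and our comparisons refer to its arXiv version. We take from it the regions, the assumptions, the backtrack counter and the recursion in Lemma 3. There, this recursion is applied to the auxiliary walk. We apply it to the search itself.

Our other tools also have precedents. Feige et al. [4] analyze noisy binary search with backtracking through the distance to the correct leaf of a tree. Vakili et al. [8] obtain geometric convergence for a walk on an infinite tree of intervals, guided by sign tests at their endpoints and midpoints. Our criterion is a relative of theirs for overlapping cubes. Akimoto et al. [1] analyze an evolution strategy with a potential that adds to the progress a penalty for an ill-chosen scale. Our contribution is the particular potential and criterion that make the theorem of [2] elementary.

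Section 2 recalls the oracle. Section 3 describes the search, establishes its rate of convergence, and gives the decision criterion. Appendix A contains all proofs in full, and Appendix B discusses the exact form of the statement.

## 2 Model

Let $d\ge1$, let $\Omega\subset\mathbb R^d$ be a closed cube of edge length $1$, and fix a target $\mathbf x_t\in\Omega$. A query is a pair $(\mathbf y,\mathbf y')$ of distinct points of $\mathbb R^d$. Independently of all other answers, the $\gamma$-CKL oracle chooses $\mathbf y$ with probability

$$
\frac{\|\mathbf y'-\mathbf x_t\|^\gamma}{\|\mathbf y-\mathbf x_t\|^\gamma+\|\mathbf y'-\mathbf x_t\|^\gamma},\tag{1}
$$

where $\gamma>0$ is known and the norm is Euclidean. This probability exceeds $\frac12$ exactly when $\mathbf y$ is the closer point. It does not change when all three points are translated or rescaled together. As in [2], queries and regions may extend beyond $\Omega$.

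## 3 A Backtracking Search with Exponential Convergence

The search runs in stages, and its state is a single region.

> **Algorithm 1** (search, from [2]). Set $X_0=\Omega$. In stage $s=0,1,\dots$, a subroutine queries the oracle and chooses $X_{s+1}$. It either *proceeds* to a child of $X_s$ or *backtracks* to the parent of $X_s$.

Section 3.1 treats any sufficiently reliable subroutine, and Section 3.2 constructs one.

### 3.1 Convergence Analysis

A *region* $X$ is a closed axis-parallel cube with center $\mathbf c(X)$ and edge length $\ell(X)=2^{-h(X)}$. The integer $h(X)$ is its *depth*. Let

$$A=\{-\tfrac12,-\tfrac14,0,\tfrac14,\tfrac12\}.$$

The *children* of $X$ are the $5^d$ cubes with edge length $\ell(X)/2$ and centers $\mathbf c(X)+\ell(X)\mathbf a$, for $\mathbf a\in A^d$. The *parent* of $X$ has the same center as $X$ and edge length $4\ell(X)$. Thus proceeding gains one level of depth and backtracking loses two. The $k$-th ancestor $u(X,k)$ is obtained by backtracking $k$ times.

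A region is *green* if it contains $\mathbf x_t$, and *red* otherwise. A decision is *correct* if it proceeds to a green child or backtracks from a red region. Given the history of the search, let $p$ be the probability that the next decision is correct, and let $q=1-p$. In a green region we split $q=q_{\rm up}+q_{\rm stray}$ into the probabilities of backtracking and of proceeding to a red child.

We require constants $b\in(0,1)$ and $\eta>0$ for which the following hold in every stage and for every target.

**Assumption 1.** $p-q>b$.

**Assumption 2.** In a green region, $p-2q_{\rm up}-\frac{1+b}{2b}\,q_{\rm stray}\ge\eta$.

These are the assumptions of [2]. There, Assumption 2 is written with "$>0$", and the proof treats its left side as a positive constant, which we name $\eta$. Appendix B shows that such a constant exists automatically when $b>\frac13$, and that the theorem can fail without it when $b\le\frac13$.

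**Theorem 1.** *For every $b\in(0,1)$, there is a subroutine for the $\gamma$-CKL oracle that satisfies Assumptions 1 and 2 with $\eta=\frac12$. Its number of queries per stage depends only on $b$, $d$ and $\gamma$.*

The subroutine is Algorithm 2 below. To analyze the search, we count the backtracks needed to reach a green region:

$$z_s=\min\{j\ge0:\ \mathbf x_t\in u(X_s,j)\}.$$

This number is finite, and $z_0=0$. The next lemma holds all the geometry that the analysis needs.

**Lemma 2.** *Every decision gives $z_{s+1}\le z_s+1$. A correct decision gives $z_{s+1}\le\max(z_s-1,0)$.*

**Lemma 3.** *Let $\rho=\frac{1-b}{1+b}$. Under Assumption 1, $\mathbb P[z_s\ge j]\le\rho^j$ for all integers $s,j\ge0$.*

We can now state the main theorem.

**Theorem 4.** *Suppose that the subroutine satisfies Assumptions 1 and 2. Given $\delta\in(0,1)$, choose an integer $k\ge1$ with $\rho^k\le\delta$. Then, for every target and every $s\ge0$,*

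$$
\mathbb P[\mathbf x_t\in u(X_s,k)]>1-\delta,\qquad \mathbb E\big[h(u(X_s,k))\big]\ge b\eta s-2k.
$$

*In particular, with $C=b\eta/2$, the expected depth exceeds $Cs$ for all $s>2k/C$.*

*Proof sketch.* The first claim follows from Lemma 3. For the second, let $\mu=\frac{1+b}{2b}+\eta$. The potential $h(X_s)-(1+\mu)z_s$ gains at least $b\eta$ per stage in expectation. In a green region this comes from Assumption 2, and in a red region from Assumption 1. ∎

The statement in [2] leaves the range of $s$ implicit. Some initial stages must be excluded from the bound $Cs$, since it cannot hold at $s=0$. The proof in [2] also ends with a linear function minus a constant.

### 3.2 A Coordinate-Wise Decision Criterion

By the invariance of (1), we may choose coordinates in which the current region is $[-\frac12,\frac12]^d$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. For an error probability $\varepsilon\in(0,1)$, put

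$$
\kappa=\Big(1+\frac1{2d}\Big)^{\gamma/2},\qquad \beta=\frac{\kappa-1}{4(\kappa+1)},\qquad n=\Big\lceil\frac{\ln(20d/\varepsilon)}{2\beta^2}\Big\rceil .
$$

> **Algorithm 2** (decision criterion).
>
> 1. For each axis $i$, each $a\in A$ and each sign $\sigma=\pm1$, ask the query $\big(a\mathbf e_i,\ (a+\frac\sigma2)\mathbf e_i\big)$ a total of $n$ times.
> 2. *Accept* $a$ on axis $i$ if, for both signs, $a\mathbf e_i$ is chosen with frequency at least $\frac12+\beta$.
> 3. If every axis $i$ has an accepted value, pick one such value $a_i$ for each axis and proceed to the child centered at $(a_1,\dots,a_d)$. Otherwise, backtrack.

**Theorem 5.** *For every region and every target, Algorithm 2 makes a correct decision with probability at least $1-\varepsilon$. It asks $N=10dn=O\big(d(1+d/\gamma)^2\log(2d/\varepsilon)\big)$ queries.*

*Proof sketch.* Suppose that all observed frequencies are accurate. Wherever the target lies, an accepted value is within $\frac14$ of its $i$-th coordinate, so any chosen child is green. If the current region is green, the value in $A$ nearest to each coordinate is accepted, so the search does not backtrack. ∎

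The same ingredients bound the distance to the target in terms of the number of queries.

**Corollary 6.** *Run Algorithm 1 with Algorithm 2 and $\varepsilon=\frac1{14}$. After $m$ queries, the center $\hat{\mathbf x}_m$ of the current region satisfies*

$$
\mathbb E\|\hat{\mathbf x}_m-\mathbf x_t\|\le\frac{\sqrt d}{2}\Big(\frac34\Big)^{\lfloor m/N\rfloor}.
$$

## 4 Conclusion

Exponential convergence under the $\gamma$-CKL oracle follows from a one-step bound on the backtrack counter, a potential with positive drift, and comparisons along the coordinate axes. The shorter proof also gives an explicit rate, with a cost per stage that is polynomial in the dimension. When $\gamma$ grows linearly with $d$, as proposed in [2], a stage with fixed error probability takes $O(d\log 2d)$ queries. Our criterion relies on the freedom to query arbitrary points. We do not address searches whose queries must come from a fixed database.

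## Appendix A: Full Proofs

**Proof of Lemma 2.** Backtracking gives $z_{s+1}=\max(z_s-1,0)$, and proceeding to a green child gives $z_{s+1}=0$. It remains to consider an arbitrary child $Y$. Rescale so that $\ell(X_s)=1$, and let $j=z_s$. Then

$$\|\mathbf x_t-\mathbf c(Y)\|_\infty\le\tfrac12\,4^j+\tfrac12\le4^j.$$

The right side is half the edge length of $u(Y,j+1)$, so this cube contains $\mathbf x_t$. ∎

**Proof of Lemma 3.** The claim is trivial if $s=0$ or $j=0$. We use induction on $s$. Let $j\ge1$. By Lemma 2, the event $z_{s+1}\ge j$ requires either $z_s\ge j+1$, or $z_s\in\{j-1,j\}$ followed by an incorrect decision. Assumption 1 gives $q<\frac{1-b}2$. Hence

$$
\begin{aligned}
\mathbb P[z_{s+1}\ge j]&\le\tfrac{1+b}2\,\mathbb P[z_s\ge j+1]+\tfrac{1-b}2\,\mathbb P[z_s\ge j-1]\\
&\le\tfrac{1+b}2\,\rho^{j+1}+\tfrac{1-b}2\,\rho^{j-1}=\rho^j.\qquad∎
\end{aligned}
$$

**Proof of Theorem 4.** By Lemma 3, the region $u(X_s,k)$ misses the target with probability $\mathbb P[z_s\ge k+1]\le\rho^{k+1}<\delta$.

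Now let $\mu=\frac{1+b}{2b}+\eta$ and $\Phi_s=h(X_s)-(1+\mu)z_s$. Lemma 2 gives the following lower bounds on the increment of $\Phi$.

| Decision | $\Phi_{s+1}-\Phi_s$ is at least |
|---|---|
| from a green region to a green child | $1$ |
| from a green region to its parent | $-2$ |
| from any region to a red child | $1-(1+\mu)=-\mu$ |
| any correct decision from a red region | $-2+(1+\mu)=\mu-1$ |

Condition on the history. If $X_s$ is green, Assumption 2 and $q_{\rm stray}\le q<1-b$ show that the expected increment is at least

$$p-2q_{\rm up}-\mu q_{\rm stray}\ge\eta-\eta q_{\rm stray}\ge b\eta.$$

If $X_s$ is red, Assumption 1 shows that it is at least

$$p(\mu-1)-q\mu=(p-q)\big(\mu-\tfrac12\big)-\tfrac12\ge b\big(\mu-\tfrac12\big)-\tfrac12=b\eta.$$

Each $X_s$ takes finitely many values, so all expectations exist. Since $\Phi_0=0$, we get $\mathbb E[h(X_s)]\ge\mathbb E[\Phi_s]\ge b\eta s$. Passing to the $k$-th ancestor loses $2k$ levels. ∎

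**Proof of Theorem 5.** Hoeffding's inequality [5] states that the mean of $n$ independent $\{0,1\}$-valued variables differs from its expectation by $\beta$ or more with probability at most $2e^{-2n\beta^2}$. So, with probability at least $1-20de^{-2n\beta^2}\ge1-\varepsilon$, each of the $10d$ frequencies differs from its expectation by less than $\beta$. We show that the decision is then correct.

Write the target as $\mathbf x=(x_1,\dots,x_d)$ in the coordinates of Section 3.2. We use the identity

$$
\big\|\mathbf x-(a+\tfrac\sigma2)\mathbf e_i\big\|^2-\|\mathbf x-a\mathbf e_i\|^2=\tfrac14-\sigma(x_i-a).\tag{2}
$$

*Any chosen child is green.* If $a_i$ is accepted on axis $i$, then $a_i\mathbf e_i$ wins each of its two queries with probability above $\frac12$. So (2) is positive for both signs, which means $|x_i-a_i|<\frac14$. If this holds on every axis, then $\mathbf x$ lies in the child centered at $(a_1,\dots,a_d)$.

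*The search does not backtrack from a green region.* Let $\mathbf x\in[-\frac12,\frac12]^d$ and fix an axis $i$. Choose $a\in A$ with $|x_i-a|\le\frac18$. Then (2) is at least $\frac18$ for both signs, while $\|\mathbf x-a\mathbf e_i\|^2\le\frac d4$. Therefore

$$\big\|\mathbf x-(a+\tfrac\sigma2)\mathbf e_i\big\|^2\ge\Big(1+\frac1{2d}\Big)\|\mathbf x-a\mathbf e_i\|^2.$$

By (1), the point $a\mathbf e_i$ wins each of its two queries with probability at least $\frac\kappa{1+\kappa}=\frac12+2\beta$. So $a$ is accepted on axis $i$.

For the number of queries, note that $\kappa-1\ge\ln\kappa\ge\frac\gamma{6d}$. Hence $1/\beta=4+\frac8{\kappa-1}\le4+48d/\gamma$. ∎

**Proof of Theorem 1.** Use Algorithm 2 with $\varepsilon=b(1-b)/6$. Each stage uses fresh answers, so Theorem 5 gives $q\le\varepsilon$ for every history. Thus $p-q\ge1-2\varepsilon>b$. The weights $2$ and $\frac{1+b}{2b}$ in Assumption 2 are both at most $2/b$. Its left side is therefore at least

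$$1-\varepsilon-\frac{2\varepsilon}b\ge1-\frac{3\varepsilon}b=\frac{1+b}2>\frac12.\qquad∎$$

**Proof of Corollary 6.** Let $V_s=\ell(X_s)\,8^{z_s}$, so that $V_0=1$. By Lemma 2, a correct decision multiplies $V_s$ by at most $\frac12$, and any decision multiplies it by at most $4$. As $q\le\frac1{14}$,

$$\mathbb E[V_{s+1}]\le\big(\tfrac{13}{14}\cdot\tfrac12+\tfrac1{14}\cdot4\big)\,\mathbb E[V_s]=\tfrac34\,\mathbb E[V_s].$$

Since $\mathbf x_t\in u(X_s,z_s)$, we have $\|\mathbf c(X_s)-\mathbf x_t\|\le\frac{\sqrt d}2\,4^{z_s}\ell(X_s)\le\frac{\sqrt d}2V_s$. Take $s=\lfloor m/N\rfloor$. ∎

## Appendix B: Comments on the Statement

Nothing in this appendix is needed for the proofs above.

**The constant $\eta$ is automatic for $b>\frac13$.** In this range $\frac{1+b}{2b}<2$. By Assumption 1, the left side of Assumption 2 is then at least $p-2q>\frac{3b-1}2>0$.

**The constant $\eta$ is needed for $b\le\frac13$.** At depth $h$, let $\alpha=\frac1{4(1+|h|)}$. Consider the subroutine that backtracks outright with probability $\frac13-\alpha$, and otherwise runs Algorithm 2 with $\varepsilon=b\alpha/2$.

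It has $p\ge\frac23+\alpha-\varepsilon>\frac23$, so Assumption 1 holds. In a green region, the left side of Assumption 2 is at least

$$\big(\tfrac23+\alpha-\varepsilon\big)-2\big(\tfrac13-\alpha\big)-\frac{2\varepsilon}b\ge\tfrac32\alpha>0.$$

However, the change $\Delta\in\{1,-2\}$ in depth has conditional mean at most $3\alpha$. Writing $h_+=\max(h,0)$, we have $(h+\Delta)_+^2\le h_+^2+2h_+\Delta+\Delta^2$. So $h_+^2$ gains at most $6h_+\alpha+4<6$ per stage in expectation. It follows that $\mathbb E[h(X_s)]\le\sqrt{6s}$, and no linear lower bound holds.

**Backtracking near $\Omega$.** We have allowed negative depths. One may instead replace every parent of depth at most $0$ by $\Omega$. Lemma 2 remains true: for a child $Y$ of $X$, if $u(X,j)$ is replaced by $\Omega$, then so is $u(Y,j+1)$. Backtracking then loses at most two levels, so the proof of Theorem 4 applies unchanged.
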